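# Bandit Leximin Allocation: The Price of Being Fair to Every Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit max-min fair allocation problem of Harada, Ito and Sumita, $m$ items are allocated to $n$ agents in each of $T$ rounds, and additive valuations are learned from semi-bandit feedback. Their algorithm has regret $\tilde O(m\sqrt T)$ for the worst-off agent, and it extends to matroid constraints. We determine how far such a guarantee can be extended to all agents, each measured against its own utility in the leximin allocation.

Although this benchmark is discontinuous in the valuations, the minimax regret is
$$\Theta\bigl(m\sqrt T+\sqrt{mnT}\bigr)$$
once $T$ exceeds a polynomial in $m$ and $n$. The second term is the price of not knowing which items the agents dislike: if the zero valuations are declared, the minimax regret is $\Theta(m\sqrt T)$.

Under matroid constraints the extension is impossible. If each agent may receive only one item per round, protecting the two worst-off agents costs $\Omega(T^{2/3})$, which is tight up to a logarithmic factor, and protecting three costs $\Omega(T)$.

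## 1 Introduction

In this paper, we ask whether an algorithm that learns to allocate items fairly can protect every agent. Harada, Ito and Sumita [1] introduced the *bandit max-min fair allocation* (BMMFA) problem to model a rental service that learns its users' tastes from feedback. In every round the service allocates $m$ items to $n$ agents, and it observes the value of each item to its recipient. The objective is the smallest cumulative utility.

This objective says nothing about agents who could be better off than the minimum. Consider two agents and two items with deterministic values
$$\mu=\begin{pmatrix}1/2&0\\0&1\end{pmatrix}.$$
There is no conflict, so agent 2 should obtain utility $T$. The algorithm of [1] gives it only $T/2+\tilde O(\sqrt T)$. Its upper confidence bounds (UCBs) are all positive, so once agent 2 is credited with a lead of $\tilde O(\sqrt T)$, the multiplicative discount sends both items to agent 1.

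The standard remedy is the *leximin* rule, which maximizes the smallest utility, then the second smallest, and so on. Let $u_i^*$ be the per-round utility of agent $i$ in the fractional leximin allocation, and let $X_i$ be its realized cumulative utility. We study the *leximin regret*
$$L_T=\mathbb E\Bigl[\max_{i}\,(Tu_i^*-X_i)_+\Bigr],$$
which is at least the regret of [1].

It is not evident that $L_T$ can be sublinear, because $u^*$ is discontinuous in $\mu$. If $\mu_{12}$ in the example is raised to an arbitrarily small positive number, $u_2^*$ falls from $1$ to about $1/2$. No algorithm can detect such a change.

### 1.1 Our Contributions

The table summarizes the minimax regrets that we establish.

| Setting | Agents protected | Minimax regret |
|---|---|---|
| Model of [1] | all | $\Theta(m\sqrt T+\sqrt{mnT})$ |
| Zero valuations declared | all | $\Theta(m\sqrt T)$ |
| One item per agent, $n=m=2$ | two worst-off | $\tilde\Theta(T^{2/3})$ |
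| One item per agent, $n=m=3$ | three worst-off | $\Theta(T)$ |

The first row holds up to absolute constants for $T\ge m^5n^9$, and up to a factor $O(\sqrt{\ln n})$ for all $T\ge mn$.

For comparison, the best upper bound in [1] has leading term $m\sqrt{T\ln(mnT)}$. When $n=O(m)$, that bound can therefore be given to all agents at once, and for long horizons the logarithm can be dropped. When $n\gg m\ln(mnT)$, or under matroid constraints, it cannot be given to all agents.

The conclusion of [1] suggests that knowing the users' dislikes may reduce regret. The first two rows determine this gain for the leximin regret.

**Upper Bound.** We prove a one-sided stability property of the leximin rule. Overestimating values harms no agent, provided that no zero is replaced by a positive number. Our algorithm is thus optimistic about positive values, but it treats a value as zero until it has seen evidence to the contrary.

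The main difficulty is to find the small positive values cheaply. Testing all pairs equally leads to a bound of $O(m\sqrt{nT})$. Instead, we probe the bundle of each agent briefly. If no much poorer agent is seen to like a part of it, then little has been missed. Otherwise, the discovery lowers the benchmark, and the resulting surplus pays for a thorough test of the bundle.

**Lower Bound.** The term $\sqrt{mnT}$ comes from hiding one small positive value among $m(n-1)$ pairs, where one rich agent pays for every test. The term $m\sqrt T$ comes from the two-agent case of the construction in [1], which follows [2]. Under a capacity constraint, a poor agent can be almost indifferent between two noisy options that affect the other agents very differently. This gives the last two rows.

### 1.2 Relation to Lexicographic Learning

The sensitivity of leximin solutions to small errors is well known. Diana et al. [3] and Henzinger et al. [4] give examples of it and adopt weaker notions of approximation. Our regret corresponds to the strong, *element-wise* notion [4, Definition 5]. Our linear lower bound realizes this known instability in a matching problem. Our upper bounds show that element-wise approximation is nevertheless attainable for unconstrained additive goods, with no gap assumption.

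Hüyük and Tekin [5] study bandits with lexicographically ordered objectives, where the rate $T^{2/3}$ also appears. Their priorities are fixed in advance, whereas ours depend on the unknown values.

### 1.3 Other Related Work

Bandit fair division has also been studied for egalitarian assignment with common values [6], Nash welfare [7], and envy-freeness or proportionality [8]. Bandits with concave rewards [9] require a known Lipschitz objective, which the leximin order does not provide.

Lemma 1 below is a standard property of leximin allocations; compare [10] for dichotomous preferences. Lemma 2 is in the spirit of resource monotonicity in fair division [11]. Our confidence radius is a variant of that of MOSS [12].

## 2 Model

Let $[n]$ be the set of agents and $M$ a set of $m$ items, where $m,n\ge2$. The values $v^t_{ie}\in[0,1]$ are mutually independent, and $v^t_{ie}$ follows an unknown distribution $D_{ie}$ with mean $\mu_{ie}$. The algorithm knows $n$, $m$ and $T$, and it may be randomized. In round $t$ it chooses $a^t\in\{0,1\}^{n\times m}$ with column sums one, and it observes $v^t_{ie}$ whenever $a^t_{ie}=1$. We write $X_i=\sum_{t,e}v^t_{ie}a^t_{ie}$.

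A *fractional allocation* is a nonnegative matrix $x$ with column sums one. To *play* $x$ is to give each item $e$, independently, to agent $i$ with probability $x_{ie}$.

For a nonnegative matrix $\nu$, the utility of agent $i$ is $\nu_i\cdot x_i=\sum_e\nu_{ie}x_{ie}$. We call $x$ *leximin for $\nu$* if its utility vector, sorted increasingly, is lexicographically maximal. By convexity, all such allocations have the same utility vector, which we denote by $u(\nu)$. One of them can be computed by a sequence of linear programs. If the entries of $\nu$ are at most one, then $\sum_iu_i(\nu)\le m$.

Let $\operatorname{supp}\nu=\{(i,e):\nu_{ie}>0\}$. We say that *dislikes are declared* if the algorithm is given $\operatorname{supp}\mu$. We fix a leximin allocation $x^*$ for $\mu$ and put $u^*=u(\mu)$.

Write $z_{(j)}$ for the $j$-th smallest entry of a vector $z$. The regret for the $k$ worst-off positions is
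$$L^{(k)}_T=\mathbb E\Bigl[\max_{j\le k}\,\bigl(Tu^*_{(j)}-X_{(j)}\bigr)_+\Bigr].$$
The regret $R_T$ of [1] compares $X_{(1)}$ with a benchmark whose expectation is at most $Tu^*_{(1)}$. Since sorting preserves coordinatewise inequalities,
$$R_T\le L_T^{(1)}\le\dots\le L_T^{(n)}\le L_T .$$
Our main upper bounds are for $L_T$. Our lower bounds hold already for the sorted regrets.

**Lemma 1.** *Let $x$ be leximin for $\nu$. Then $x$ is Pareto optimal. Moreover, if $x_{je}>0$ and $\nu_{ie}>0$, then $\nu_{je}>0$ and $u_j(\nu)\le u_i(\nu)$.*

*Proof.* A Pareto improvement increases the sorted utility vector lexicographically. If $\nu_{je}=0$, then moving $j$'s share of $e$ to $i$ is a Pareto improvement. If $u_j(\nu)>u_i(\nu)$, then moving a sufficiently small part of that share increases the sorted vector lexicographically. ∎

The next lemma is the stability property.

**Lemma 2.** *Let $\mu,\nu$ be any nonnegative matrices with $\operatorname{supp}\nu\subseteq\operatorname{supp}\mu$, and let $x^*$ be leximin for $\mu$. For every agent $i$,*
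$$u_i(\nu)\ \ge\ u_i(\mu)-\max_{j:\,u_j(\mu)\ge u_i(\mu)}\ \sum_e x^*_{je}(\mu_{je}-\nu_{je})_+ .$$

*Proof.* Let $\delta$ be the maximum on the right, and suppose that $u_i(\nu)<u_i(\mu)-\delta$. Let $x$ be leximin for $\nu$, and define
$$S=\{j: u_j(\nu)\le u_i(\nu),\ u_j(\mu)\ge u_i(\mu)\},\qquad F=\{e:\nu_{je}x^*_{je}>0\text{ for some }j\in S\}.$$
Note that $i\in S$.

We first show that $x$ allocates $F$ entirely within $S$. Let $\nu_{je}x^*_{je}>0$ with $j\in S$, and let $x_{ke}>0$. Lemma 1 for $\nu$ gives $\nu_{ke}>0$ and $u_k(\nu)\le u_j(\nu)$. The support assumption gives $\mu_{ke}>0$, so Lemma 1 for $\mu$ gives $u_k(\mu)\ge u_j(\mu)$. Hence $k\in S$.

Now replace the columns of $x$ indexed by $F$ with those of $x^*$. No agent outside $S$ loses. Each $j\in S$ obtains $\nu$-utility at least
$$\sum_{e\in F}\nu_{je}x^*_{je}=\nu_j\cdot x^*_j\ge u_j(\mu)-\delta\ge u_i(\mu)-\delta>u_i(\nu)\ge u_j(\nu).$$
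This contradicts the Pareto optimality of $x$. ∎

## 3 Algorithm

We begin with a subroutine. In each round it receives a set $G^t\subseteq\operatorname{supp}\mu$, which may depend on the past. Let $\bar v_{ie}(s)$ be the average of the first $s$ values of the pair $(i,e)$ observed by the subroutine, and let $\beta_s=\sqrt{2\ln(2T/s)/s}$.

> **Algorithm 1.** In round $t$, for each pair $(i,e)$ with $s$ earlier observations, set
> $$\nu^t_{ie}=\begin{cases}0&\text{if }(i,e)\notin G^t,\\ 1&\text{if }(i,e)\in G^t,\ s=0,\\ \min\{1,\bar v_{ie}(s)+\beta_s\}&\text{otherwise.}\end{cases}$$
> Play any leximin allocation $x^t$ for $\nu^t$.

If dislikes are not declared, we must first find a suitable set of pairs. One positive observation certifies, almost surely, that a pair belongs to $\operatorname{supp}\mu$. Put
$$\tau=\bigl\lceil\sqrt{T/(mn)}\bigr\rceil,\qquad h=\lceil\sqrt T\rceil,\qquad H=mn^2h .$$

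> **Algorithm 2.**
>
> **Step 1 (survey).** Give all items to each agent in turn for $\tau$ rounds. Let $\hat\mu$ be the matrix of sample means, $\hat x$ a leximin allocation for $\hat\mu$, and $\hat u=u(\hat\mu)$. For each item $e$, choose an *owner* $o(e)$ with $\hat x_{o(e)e}\ge1/n$. Call $e$ *cheap* if $\hat\mu_{o(e)e}<1/n$. Let $B_j$ be the set of non-cheap items owned by $j$.
>
> **Step 2 (probe).** Set $p_{ie}=0$ if $e$ is cheap, and
> $$p_{ie}=\min\{h,\ (m\tau+2h\hat u_i)/\hat u_j\}\quad\text{if }e\in B_j.$$
> For $H$ rounds, play $y_{ie}=\bigl(1-\sum_kp_{ke}/H\bigr)\hat x_{ie}+p_{ie}/H$.
>
> A pair $(i,e)$ is *short* if $e$ is not cheap and $p_{ie}<h$. A *claim* is a short pair that shows a positive value in this step. Let $C$ be the set of items occurring in claims. Agent $j$ is *flagged* if $B_j\cap C\ne\emptyset$.
>
> **Step 3 (test).** Call an item *open* if it is cheap or its owner is flagged. Obtain $y'$ from $\hat x$ by taking a share $nh/H$ of each open item from its owner and giving $h/H$ to every agent. Play $y'$ for $H$ rounds.
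>
> **Step 4 (repay).** Obtain $\mu'$ from $\hat\mu$ by adding $1/T$ to the entry of each claim, and let $x'$ be leximin for $\mu'$. Obtain $z$ from $x'$ by giving each item of $C$ entirely to its owner. Play $z$ for $H$ rounds.
>
> **Step 5.** Let $G$ be the set of pairs that have shown a positive value. Start Algorithm 1 and run it with $G^t=G$ for the remaining rounds.

These steps are well defined: $\hat u_j>0$ whenever $B_j\neq\emptyset$, and $\sum_kp_{ke}/H\le nh/H\le1/n$.

## 4 Regret Analysis

This section proves the following theorem.

**Theorem 1.**

(a) *If dislikes are declared, Algorithm 1 with $G^t=\operatorname{supp}\mu$ has $L_T=O(m\sqrt T)$ for every $T$.*

(b) *If $T\ge m^5n^9$, Algorithm 2 has $L_T=O(m\sqrt T+\sqrt{mnT})$.*

We repeatedly use the following bound, valid for any random variables $Y_i$:
$$\mathbb E\max_i|Y_i|\le\Bigl(\sum_i\mathbb EY_i^2\Bigr)^{1/2}.\tag{1}$$
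We measure the effect of missing pairs on agent $i$ by
$$\Delta_i(G)=\max_{j:\,u_j^*\ge u_i^*}\ \sum_{e:\,(j,e)\notin G}\mu_{je}x^*_{je}.$$

**Lemma 3.** *Run Algorithm 1 for $T'\le T$ rounds, and let $X'_i$ be the utility that agent $i$ collects in them. Then*
$$\mathbb E\max_i\Bigl(\sum_{t\le T'}\bigl(u_i^*-\Delta_i(G^t)\bigr)_+-X_i'\Bigr)_+=O(m\sqrt T).$$

*Proof.* We may generate the observations of each pair from its own i.i.d. sequence.

*Underestimation.* Let $\xi_{ie}=\max_{1\le s\le T}(\mu_{ie}-\bar v_{ie}(s)-\beta_s)_+$. Fix a power of two $N\le T$, and consider the indices $s\le T$ in $[N,2N)$. They satisfy $\beta_s\ge b:=\sqrt{\ln(T/N)/N}$. By Hoeffding's maximal inequality, for $w>0$ the probability that $\mu_{ie}-\bar v_{ie}(s)-\beta_s\ge w$ for one of these indices is at most
$$\exp(-N(b+w)^2)\le (N/T)\exp(-Nw^2).$$
Integrating over $w$ and summing over $N$ gives $\mathbb E\xi_{ie}\le\sum_N\sqrt N/T\le4/\sqrt T$.

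Put $\Xi=\sum_{j,e}x^*_{je}\xi_{je}$, so that $T\,\mathbb E\Xi\le4m\sqrt T$. By Lemma 2 and nonnegativity of utilities, for all $i$ and $t$,
$$\nu_i^t\cdot x_i^t\ge\bigl(u_i^*-\Delta_i(G^t)\bigr)_+-\Xi .$$

*Overestimation.* It remains to bound
$$\sum_t\nu^t_i\cdot x_i^t-X_i'=\sum_t\nu_i^t\cdot(x_i^t-a_i^t)+\sum_t(\mu_i-v_i^t)\cdot a_i^t+\sum_t(\nu_i^t-\mu_i)\cdot a_i^t.$$
Each of the first two sums is a martingale, and its variances add up over $i$ to at most $mT$. By (1), each contributes at most $\sqrt{mT}$.

Let $N_{ie}$ be the number of times that $i$ receives $e$. The contribution of $e$ to the third sum is at most
$$1+\sum_{s=1}^T\beta_s+\sum_{s=1}^{N_{ie}}|\bar v_{ie}(s)-\mu_{ie}|,\tag{2}$$
and $\sum_{s\le T}\beta_s=O(\sqrt T)$ by comparison with an integral.

Let $d_r$ be the $r$-th observation of $(i,e)$ minus $\mu_{ie}$, and let
$$Z_{ie}=\max_{0\le s\le N_{ie}}\Bigl|\sum_{r=1}^sr^{-1/4}d_r\Bigr|.$$
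Summation by parts gives $|\sum_{r\le s}d_r|\le2s^{1/4}Z_{ie}$ for $s\le N_{ie}$. Hence the last sum in (2) is at most $8T^{1/4}Z_{ie}$.

When indexed by rounds, the weighted sum defining $Z_{ie}$ is a martingale with quadratic variation $Q\le2\sqrt{N_{ie}}$. The Burkholder–Davis–Gundy inequality gives $\mathbb EZ_{ie}^4=O(\mathbb EQ^2)=O(\mathbb EN_{ie})$. Since $\sum_iN_{ie}\le T$,
$$\mathbb E\max_iZ_{ie}\le\Bigl(\sum_i\mathbb EZ_{ie}^4\Bigr)^{1/4}=O(T^{1/4}).$$
Thus the expected maximum of (2) over $i$ is $O(\sqrt T)$. Summing over $e$ completes the proof. ∎

Since $\Delta_i(\operatorname{supp}\mu)=0$, this proves Theorem 1(a). For part (b), we first show that Algorithm 2 misses little value.

**Lemma 4.** *The set $G$ in Step 5 satisfies $\mathbb E\max_i\Delta_i(G)\le 2m/h+1/\tau$.*

*Proof.* We bound the expectation of the larger quantity $\sum_{(i,e)\notin G}\mu_{ie}x^*_{ie}$, conditionally on Step 1. An observation of $(i,e)$ is positive with probability at least $\mu_{ie}$. Also, $w\exp(-cw)\le1/c$ for $c>0$. Every pair belongs to at least one of the following three classes.

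*Pairs with $p_{ie}=h$.* Such a pair is missed in Step 2 with probability at most $(1-\mu_{ie}h/H)^H\le\exp(-\mu_{ie}h)$. These pairs contribute at most $\sum_{i,e}x^*_{ie}/h=m/h$.

*Pairs whose item is open.* Conditionally on Step 2, the same calculation applies to Step 3. These pairs contribute at most $m/h$.

*Short pairs whose item has an unflagged owner.* Fix $j$ with $B_j\ne\emptyset$, and let $W_j$ be the sum of $\mu_{ie}$ over the short pairs with $e\in B_j$. Each such pair has $p_{ie}\ge m\tau/\hat u_j$.

In one round of Step 2, item $e$ produces a claim with probability at least $\sum_{i:\,(i,e)\text{ short}}\mu_{ie}p_{ie}/H$. These events are independent across items and rounds. Hence $j$ stays unflagged with probability at most $\exp(-W_jm\tau/\hat u_j)$. This class therefore contributes at most
$$\sum_{j:\,B_j\neq\emptyset}W_j\exp(-W_jm\tau/\hat u_j)\le\sum_j\frac{\hat u_j}{m\tau}\le\frac1\tau .\qquad∎$$

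Next we bound the cost of the search. Let $\eta=\max_i\|\hat\mu_i-\mu_i\|_1+m/T$.

**Lemma 5.** *Almost surely, every agent $k$ satisfies*
$$H\,\mu_k\cdot(y_k+y_k'+z_k)\ \ge\ 3Hu_k^*-mn\tau-3mh-8H\eta .$$

*Proof.* Let $u'=u(\mu')$. Almost surely, $\operatorname{supp}\hat\mu\subseteq\operatorname{supp}\mu'\subseteq\operatorname{supp}\mu$. Lemma 2 therefore gives, coordinatewise,
$$\hat u\ge u^*-\eta,\qquad u'\ge u^*-\eta,\qquad \hat u\ge u'-\eta.\tag{3}$$
We evaluate the three steps using $\hat\mu$.

*Step 2.* If $e\in B_j$, then $\sum_ip_{ie}\le(mn\tau+2mh)/\hat u_j$. If in addition $\hat\mu_{ke}\hat x_{ke}>0$, then $0<\hat u_k\le\hat u_j$ by Lemma 1. Therefore
$$H\hat\mu_k\cdot y_k\ge H\hat u_k-\sum_e\hat\mu_{ke}\hat x_{ke}\sum_ip_{ie}\ge H\hat u_k-mn\tau-2mh.\tag{4}$$

*Steps 3 and 4.* Let $r_k=\sum_{e\notin C}\hat\mu_{ke}x'_{ke}$.

If $k$ is unflagged, all open items that it owns are cheap. Its loss in Step 3 relative to $H\hat u_k$ is then at most $nh\cdot m/n=mh$, and $\hat\mu_k\cdot z_k\ge r_k$.

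If $k$ is flagged, that loss is at most $nh\cdot m=H/n$. In this case $k$ receives an item of $B_k\cap C$ in Step 4, so $\hat\mu_k\cdot z_k\ge r_k+1/n$.

In both cases,
$$H\hat\mu_k\cdot(y_k'+z_k)\ge H(\hat u_k+r_k)-mh.\tag{5}$$

*The repayment is affordable.* We show that
$$\hat u_k+r_k\ge2u_k'-2\eta.\tag{6}$$
If $\hat\mu_{ke}x'_{ke}=0$ for all $e\in C$, then $r_k=\hat\mu_k\cdot x_k'\ge u_k'-\eta$, and (6) follows from (3).

Otherwise, there is a claim $(i,e)$ with $\hat\mu_{ke}>0$ and $x'_{ke}>0$. Let $j=o(e)$. Then
$$\hat u_k\ \ge\ \hat u_j\ >\ 2\hat u_i\ \ge\ 2u_i'-2\eta\ \ge\ 2u_k'-2\eta .$$
The first inequality is Lemma 1 for $\hat\mu$, since $\hat x_{je}>0$ and $\hat\mu_{ke}>0$. The second holds because $(i,e)$ is short, and the third is (3). The last is Lemma 1 for $\mu'$, since $x'_{ke}>0$ and $\mu'_{ie}>0$. This proves (6).

By (3) and (6), we have $2\hat u_k+r_k\ge3u_k^*-5\eta$. Add (4) and (5), and then replace $\hat\mu$ by $\mu$ at a cost of at most $3H\eta$. ∎

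*Proof of Theorem 1(b).* The assumption on $T$ gives $\sqrt\tau\ge mn^2$ and $n\tau+3H\le8mn^2\sqrt T\le T$.

Each $\|\hat\mu_i-\mu_i\|_1$ has mean at most $m/(2\sqrt\tau)$ and variance at most $m/(4\tau)$. Applying (1) to the centered variables gives $\mathbb E\eta\le(m+\sqrt{mn})/\sqrt\tau$. Hence
$$H\,\mathbb E\eta\le(m+\sqrt{mn})h .$$

The maximum shortfall is subadditive over periods of time, so we bound its expectation period by period.

- Step 1 contributes at most $mn\tau$, because $u_i^*\le m$.
- Steps 2–4 contribute at most $mn\tau+3mh+8H\mathbb E\eta+\sqrt{mT}$. This follows from Lemma 5, with (1) bounding the martingale deviation of the realized utilities.
- Step 5 contributes at most $T(2m/h+1/\tau)+O(m\sqrt T)$, by Lemmas 3 and 4.

Every term is $O(m\sqrt T+\sqrt{mnT})$. ∎

### 4.1 Another Regret Bound

A different search handles short horizons at the cost of a factor $\sqrt{\ln n}$. It uses the observation that an item liked by many agents cannot belong to a rich agent in $x^*$.

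**Theorem 2.** *For $T\ge mn$, there is an algorithm with $L_T=O\bigl((m\sqrt T+\sqrt{mnT})\sqrt{\ln n}\bigr)$.*

*Proof.* Put $K=\lceil\log_2(n+1)\rceil$, $\sigma=\sqrt{T\ln n/(mn)}$ and $g=\sqrt{T\ln n}/m$. Start with $G=\emptyset$ and $A_0=M$. The *degree* of an item is the number of pairs of $G$ that contain it.

In stage $k=0,\dots,K$, test the agents one after another. In each round of its test, agent $i$ is tested on all items $e\in A_k$ that have degree less than $2^k$ and satisfy $(i,e)\notin G$. It receives these items, and the tested pairs that show a positive value are added to $G$.

Let $D_s$ count the pairs added in the first $s$ rounds of the test. The test ends at the first $s$ with $s\ge2^k\sigma+gD_s$. After the stage, let $A_{k+1}$ consist of the items of $A_k$ that have degree $2^k$. Note that $A_{K+1}=\emptyset$.

Run Algorithm 1 throughout, stopping at time $T$. During stage $k$, let $G^t$ consist of the pairs of $G$ whose item is outside $A_k$. The columns of $\nu^t$ indexed by $A_k$ are then zero, so the tests are compatible with playing a leximin allocation. After stage $K$, use $G^t=G$.

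*Missing value.* Fix a test, and let $w_r$ be the total mean value of the pairs tested in its $r$-th round. By independence across items,
$$\mathbb E[\exp(D_{r-1}-D_r)\mid\text{past}]\le\exp(-w_r/2).$$
Thus $\exp(\frac12\sum_{r\le s}w_r-D_s)$ is a supermartingale starting at one. Let $\lambda\ge0$ be the largest value of its exponent over all tests and times. Ville's inequality and a union bound give $\Pr[\lambda>w]\le n(K+1)\exp(-w)$. Hence $\mathbb E\lambda=O(\ln n)$.

Suppose that stage $k$ is complete, and let $s$ be the length of agent $j$'s test in it. Every pair $(j,e)\notin G$ with $e\in A_k\setminus A_{k+1}$ was tested in all $s$ rounds. The total mean value of these pairs is therefore at most
$$2(D_s+\lambda)/s\le2/g+2\lambda/(2^k\sigma).$$
Summing over the completed stages, each agent's undiscovered value outside the current set $A_k$ is at most
$$\delta=2(K+1)/g+4\lambda/\sigma.$$

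*Regret.* Fix an agent $i$ with $u_i^*>0$, and consider a stage with $2^ku_i^*>2m$. Then $k\ge1$, and each item of $A_k$ has positive value for at least $2^{k-1}$ agents. One of these agents has leximin utility at most $m/2^{k-1}<u_i^*$. By Lemma 1, no agent $j$ with $u_j^*\ge u_i^*$ holds any of this item in $x^*$. Hence $\Delta_i(G^t)\le\delta$ in this stage. The same bound holds after stage $K$.

Stage $k$ adds at most $2^km$ pairs, so it lasts at most $2^k(n\sigma+n+mg)$ rounds. The stages with $2^ku_i^*\le2m$ therefore cost agent $i$ at most $4m(n\sigma+n+mg)$ in total. Lemma 3 now gives
$$L_T\le4m(n\sigma+n+mg)+T\,\mathbb E\delta+O(m\sqrt T).$$
Since $mn\le\sqrt{mnT}$, this is the stated bound. ∎

### 4.2 Extension to Matroid Constraints

As in [1], suppose that the allocated pairs must form an independent set of a known matroid on $[n]\times M$, and that items may remain unallocated. We define $u^*$ over lotteries on feasible allocations. Lemma 2 no longer applies, but the two worst-off positions can still be protected.

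**Theorem 3.** *For fixed $m$ and $n$ and any matroid, there is an algorithm with $L_T^{(2)}=O(T^{2/3}\sqrt{\ln T})$.*

*Proof.* Sample every pair that can be allocated $s=\lceil T^{2/3}\rceil$ times. This costs at most $m^2ns$. By Hoeffding's inequality, with probability at least $1-1/T$, all utilities of all lotteries are then estimated within $\delta=m\sqrt{\ln(2mnT)/s}$.

Let $\hat P$ be the estimated max-min value. Among the lotteries whose smallest estimated utility is at least $\hat P-2\delta$, choose one that maximizes the second smallest estimated utility. Use it in all remaining rounds.

If the estimates are accurate, then $|\hat P-u^*_{(1)}|\le\delta$, so the true leximin lottery is a candidate. The two smallest true utilities of the chosen lottery are therefore at least $u^*_{(1)}-4\delta$ and $u^*_{(2)}-2\delta$. Random fluctuations add $O(m\sqrt{nT})$ by (1), and inaccurate estimates add at most $m$. ∎

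## 5 Lower Bound

We now prove the matching lower bounds. They hold for randomized algorithms.

**Theorem 4.** *Consider the model without constraints.*

(a) *If $T\ge mn$, every algorithm has worst-case regret $L^{(n)}_T\ge\frac12\sqrt{m(n-1)T}$.*

(b) *Even if dislikes are declared, every algorithm has worst-case regret $L_T^{(n)}\ge\lfloor m/2\rfloor\sqrt T/16$.*

**Theorem 5.** *Suppose that each agent may receive at most one item per round. Even if dislikes are declared, every algorithm has worst-case regret*

(a) *$L_T^{(2)}\ge T^{2/3}/32$ for $n=m=2$;*

(b) *$L_T^{(3)}\ge T/24$ for $n=m=3$.*

In each proof, we fix an algorithm and let $\rho$ be the supremum of the relevant regret over all instances.

### 5.1 Lower Bound without Constraints

*Proof of Theorem 4(a).* In the base instance, agent $n$ has value one for every item, and all other values are zero. Then $u^*_{(n)}=m$. Let $N_{ie}$ count the rounds in which $i$ receives $e$. Since $X_{(n)}=mT-\sum_{i<n,\,e}N_{ie}$, some pair $(i,e)$ with $i<n$ satisfies
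$$\mathbb E_0N_{ie}\le\frac{\rho}{m(n-1)}.$$

Change the distribution of this pair to $\mathrm{Ber}(\varepsilon)$, where $\varepsilon=\sqrt{m(n-1)/T}\le1$. In the new instance, $u^*_{(n-1)}=\varepsilon$, because agent $i$ can receive $e$ while agent $n$ keeps utility $m-1\ge1$.

Run the algorithm on both instances with the same internal randomness. The two runs agree until the pair shows its first one. The probability that this never happens is
$$\mathbb E_0\bigl[(1-\varepsilon)^{N_{ie}}\bigr]\ge1-\varepsilon\,\mathbb E_0N_{ie},$$
and in that event $X_{(n-1)}=0$. Consequently,
$$\rho\ge\varepsilon T\Bigl(1-\frac{\varepsilon\rho}{m(n-1)}\Bigr)=\sqrt{m(n-1)T}-\rho.\qquad∎$$

*Proof of Theorem 4(b).* Form $b=\lfloor m/2\rfloor$ blocks of two items, and put $\varepsilon=1/(8\sqrt T)$. In each block, independently and uniformly, match the two items to agents 1 and 2. Each of these agents has distribution $\mathrm{Ber}(\frac12+\varepsilon)$ for its matched item and $\mathrm{Ber}(\frac12-\varepsilon)$ for the other item. All remaining values are zero. The support does not depend on the matchings, and $u^*_{(n-1)}=b(\frac12+\varepsilon)$.

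Let $W_k\in[0,2T]$ count the times that an item of block $k$ is not given to its matched agent. Each such mistake lowers $\mathbb E[X_1+X_2]$ by at least $2\varepsilon$. Since $X_{(n-1)}\le(X_1+X_2)/2$, we obtain $\rho\ge\varepsilon\sum_k\mathbb EW_k$.

Consider two instances that differ only in block $k$. The Kullback–Leibler divergence between the laws of their histories is at most $2T\cdot16\varepsilon^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

On any fixed history, the values of $W_k$ for the two instances add up to at least $2T$. Their expectations therefore add up to at least $T$. Averaging over the matchings gives $\rho\ge\varepsilon bT/2=b\sqrt T/16$. ∎

### 5.2 Lower Bound under Matroid Constraints

Let $V_\gamma$ be the distribution that takes the value $1/2$ with probability $\frac12+\gamma$ and is zero otherwise. Its mean is $\frac14+\frac\gamma2$. All other values below are deterministic. Let $N_a$ and $N_b$ count the rounds in which agent 1 receives items $a$ and $b$, respectively.

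*Proof of Theorem 5(a).* Put $\varepsilon=T^{-1/3}/4$, and consider the following values with $\gamma\in\{0,\varepsilon\}$.

| | $a$ | $b$ |
|---|---|---|
| agent 1 | $V_\gamma$ | $1/4$ |
| agent 2 | $1$ | $1/2$ |

For $\gamma=0$ we have $u^*=(\frac14,1)$, and both realized utilities are at most $T-N_a/2$. For $\gamma=\varepsilon$ we have $u^*=(\frac14+\frac\varepsilon2,\frac12)$, and $\mathbb E_\varepsilon X_1\le T/4+\frac\varepsilon2\mathbb E_\varepsilon N_a$. Therefore
$$\rho\ge\tfrac12\mathbb E_0N_a,\qquad \rho\ge\tfrac\varepsilon2(T-\mathbb E_\varepsilon N_a).$$

If $\mathbb E_0N_a>T^{2/3}/2$, the first inequality suffices. Otherwise, the laws of the histories satisfy
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\varepsilon)\le4\varepsilon^2\,\mathbb E_0N_a\le1/8.$$
Their total variation distance is then at most $1/4$, so $\mathbb E_\varepsilon N_a\le T/2+T/4$. The second inequality gives $\rho\ge\varepsilon T/8=T^{2/3}/32$. ∎

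*Proof of Theorem 5(b).* Put $\varepsilon=1/(4T)$, and consider the following values with $\gamma=\pm\varepsilon$.

| | $a$ | $b$ | $c$ |
|---|---|---|---|
| agent 1 | $V_\gamma$ | $1/4$ | $0$ |
| agent 2 | $3/4$ | $0$ | $1/2$ |
| agent 3 | $0$ | $1$ | $3/4$ |

In either instance, the leximin lottery always gives agent 1 its unique best item. Each of the other agents can then receive its best remaining item. Hence
$$u^*=\bigl(\tfrac14+\tfrac\varepsilon2,\ \tfrac12,\ 1\bigr)\ \text{ for }\gamma=+\varepsilon,\qquad u^*=\bigl(\tfrac14,\ \tfrac34,\ \tfrac34\bigr)\ \text{ for }\gamma=-\varepsilon.$$

Every run satisfies
$$X_{(3)}\le T-N_b/4,\qquad X_{(2)}\le\max\{X_1,X_2\}\le 3T/4-N_a/4.$$
Moreover, $\mathbb E_-X_{(1)}\le\mathbb E_-X_1\le\mathbb E_-[N_a+N_b]/4$. These three bounds give, respectively,
$$4\rho\ge\mathbb E_+N_b,\qquad4\rho\ge\mathbb E_-N_a,\qquad4\rho\ge T-\mathbb E_-N_a-\mathbb E_-N_b .$$

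Coupling the at most $T$ samples of $V_\gamma$ shows that the laws of the histories have total variation distance at most $2\varepsilon T=1/2$. Adding the three inequalities therefore gives
$$12\rho\ge T+\mathbb E_+N_b-\mathbb E_-N_b\ge T/2.\qquad∎$$

## 6 Conclusion and Discussion

We have determined the cost of extending the BMMFA guarantee from the worst-off agent to every agent. Without constraints, the minimax regret for long horizons is $\Theta(m\sqrt T+\sqrt{mnT})$, and declaring dislikes removes exactly the second term. Matroid constraints leave the guarantee of [1] almost unchanged, but they can rule out square-root regret for the second worst-off agent and sublinear regret for the third.

Two questions remain. First, for $mn\le T<m^5n^9$, our bounds differ by a factor $\sqrt{\ln n}$. Second, our impossibility results use a capacity constraint, and we do not know which other matroids allow square-root leximin regret.
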